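# The triangular hybrid iteration can converge in mean to a wrong point: a sharp test on the moduli of convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a real uniformly convex Banach space satisfying Opial's condition. Consider the hybrid iteration that applies nonexpansive mappings with a common fixed point in the order $T_1;T_1,T_2;T_1,T_2,T_3;\dots$, with weights bounded away from $0$ and $1$ and summable hybrid parameters. Its Cesàro means converge weakly to a common fixed point if $E$ or $E^*$ has modulus of convexity of power type 2. A subsequence of the means does so if
$$\int_0^1\max\{\delta_E(t),\delta_{E^*}(t)\}\,t^{-3}\,dt=\infty .$$
We show that both conditions are sharp for classes of spaces defined by lower bounds on the moduli. In particular, for every $q>2$ there is an arbitrarily small renorming of $\ell^2$, with Opial's property and both moduli of power type $q$, in which the means of a linear iteration converge in norm to a point that is not a common fixed point. This disproves a weak convergence theorem of Deng, even in averaged form. For constant weights, the upper density of the time spent in sufficiently small balls around $m$ points outside the common fixed point set is at most $m/(m+1)$, and this bound is attained.

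**Mathematics Subject Classifications:** 47H09; 47J25; 46B20.

## 1 Introduction

Throughout, $E$ is a real uniformly convex Banach space, $K\subset E$ is closed and convex, and $T_i:K\to K$ $(i\ge1)$ are nonexpansive mappings whose set $F$ of common fixed points is nonempty. Building on the hybrid methods of Wang [2] and Osilike et al. [3], Deng [1] studied the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(T_n^*x_n-\lambda_{n+1}\mu A(T_n^*x_n)\big),\qquad n\ge1. \tag{1.1}$$
Here $A:K\to E$ is Lipschitzian, $\mu>0$, $\alpha_n\in[a,1-a]$ for some $a>0$, and $\lambda_n\ge0$ with $\sum\lambda_n<\infty$. The order is triangular:
$$T_n^*=T_i\quad\text{for } n=k(k-1)/2+i,\quad 1\le i\le k.$$
We call a sequence in $K$ satisfying (1.1) an *orbit*, and write $\bar x_n=(x_1+\dots+x_n)/n$.

**Assertion 1.1** ([1, Lemma 3.1(2) and Theorem 3.3]). *Every orbit satisfies $\|x_n-T_ix_n\|\to0$ for each $i$. Under Opial's condition, every orbit converges weakly to a point of $F$.*

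The proof in [1] has a gap: its estimate (3.17) covers only those $n$ at which the $i$-th mapping is applied. One might still expect Assertion 1.1 to hold for most $n$, or after averaging. We show that this depends on the moduli of convexity, and we find the exact thresholds.

Call a nondecreasing function $\kappa:(0,2]\to(0,1/2]$ a *gauge*. Consider all Opial spaces with $\delta_E(t)\ge ct^2\kappa(t)$ for some $c>0$. Theorems 3.2, 3.7 and 3.8 give the following classification, which is unchanged if the same bound is also imposed on $\delta_{E^*}$.

| Gauge | Cesàro means of orbits in these spaces |
|---|---|
| $\kappa(0+)>0$ | always converge weakly to a point of $F$ |
| $\kappa(0+)=0$ and $\int_0^1\kappa(t)\,dt/t=\infty$ | may diverge weakly, but always have a weak subsequential limit in $F$ |
| $\int_0^1\kappa(t)\,dt/t<\infty$ | may converge in norm to a point outside $F$ |

In our example for the last case, the orbit itself converges weakly to the wrong point along a set of density one. For constant weights, Turán's theorem prevents this convergence from being strong (Theorem 3.3).

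The closest earlier work concerns Hilbert spaces. Eskandari and Moslehian [4] prove weak convergence for products of countably many orthogonal projections, each used infinitely often, when all but finitely many recur with bounded gaps. No index has bounded gaps in (1.1). Combettes [5, Example 4.1] gave a divergent product of projections onto rays in the plane, and Kong et al. [6, Section 2.1] regrouped such products into strings whose endpoints converge to an infeasible point. In those examples the order is chosen along with the sets, whereas here it is prescribed. For one nonexpansive mapping of a Hilbert space with a fixed point, the means converge weakly to a fixed point by Baillon's theorem [7], although they need not converge strongly even if the mapping is firmly nonexpansive [8].

Two ideas used below are borrowed. The positive results adapt the summation argument for quasi-cyclic orders (see Tseng [9]), applying it also to norming functionals. Moving a vector through many short steps with little loss of norm is familiar from [5, 10, 11]. Our construction adds a renorming that makes certain moves cheap enough to be repeated in almost every cycle.

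## 2 Preliminaries

The modulus of convexity of a Banach space $X$ is
$$\delta_X(t)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\},\qquad 0\le t\le2.$$
It has *power type $q$* if $\delta_X(t)\ge ct^q$ for some $c>0$. *Opial's condition* requires that $\limsup\|x_n\|<\limsup\|x_n+y\|$ whenever $x_n\rightharpoonup0$ and $y\ne0$. The *upper* and *lower densities* of $S\subset\mathbb N$ are the upper and lower limits of $\#(S\cap[1,n])/n$. A *contraction* will mean a linear operator of norm at most one.

The $k$-th *sweep* of (1.1) applies $T_1,\dots,T_k$. We write
$$x_{k,i}=x_{k(k-1)/2+i+1},\qquad 0\le i\le k,$$
for the point reached after $i$ steps of that sweep. Thus $x_{k,k}=x_{k+1,0}$.

Four known facts will be used.

**Lemma 2.1** ([12, Section 1.e]). *For every Banach space $X$, the function $\delta_X(t)/t$ is nondecreasing on $(0,2]$.*

**Lemma 2.2** (Browder [13]). *If $T:K\to K$ is nonexpansive, $y_n\in K$, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

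**Lemma 2.3** (Koopman and von Neumann [14]). *A bounded nonnegative sequence has Cesàro limit zero if and only if it tends to zero along a set of density one.*

**Lemma 2.4** (Turán [15]). *A graph on $M$ vertices with no complete subgraph on $m+2$ vertices has at most $\frac{m}{m+1}\cdot\frac{M^2}{2}$ edges.*

## 3 Main results

We begin with what holds for every orbit. Put
$$\Delta(t)=\max\{\delta_E(t),\delta_{E^*}(t)\},\qquad \omega_k=\max_{0\le i\le k}\|x_{k,i}-x_{k,0}\|,$$
and $\zeta_n=\lambda_{n+1}\mu\|A(T_n^*x_n)\|$.

**Lemma 3.1.** *Every orbit has the following properties.*

1. *$\sum\zeta_n<\infty$, and $\lim\|x_n-q\|$ exists for each $q\in F$.*
2. *$\|x_{k,0}-T_ix_{k,0}\|\to0$ as $k\to\infty$, for each $i$.*
3. *For each $\varepsilon>0$ there is $\eta\in(0,1)$ such that $\sum_{k:\,\omega_k>\varepsilon}k\Delta(\eta/k)<\infty$.*

*Proof.* Fix $q\in F$ and put $d_n=\|x_n-q\|$. As in [1], the Lipschitz condition gives $d_{n+1}\le(1+C\lambda_{n+1})d_n+C\lambda_{n+1}$ for some $C$. Hence $\{d_n\}$ is bounded and $\sum\zeta_n<\infty$. Since $d_{n+1}\le d_n+\zeta_n$, the limit $d=\lim d_n$ exists. This proves (1). The other assertions are immediate if $d=0$, so assume $d>0$.

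For large $n$, put $u_n=(x_n-q)/d_n$ and choose $f_n\in E^*$ with $\|f_n\|=f_n(u_n)=1$. Both $\|u_n+u_l\|$ and $\|f_n+f_l\|$ are at least $1+f_l(u_n)$. Therefore
$$2\max\{\delta_E(\|u_n-u_l\|),\ \delta_{E^*}(\|f_n-f_l\|)\}\le1-f_l(u_n)\le\|f_n-f_l\|. \tag{3.1}$$
Applying $f_{n+1}$ to $x_{n+1}-q$ gives
$$\alpha_nd_n\big(1-f_{n+1}(u_n)\big)\le d_n-d_{n+1}+\zeta_n .$$
Summing and using (3.1), we obtain
$$\sum\delta_E(\|u_{n+1}-u_n\|)<\infty,\qquad\sum\delta_{E^*}(\|f_{n+1}-f_n\|)<\infty. \tag{3.2}$$
In particular $x_{n+1}-x_n\to0$, and so $x_n-T_n^*x_n\to0$. Now (2) follows from
$$\|x_{k,0}-T_ix_{k,0}\|\le2\|x_{k,0}-x_{k,i-1}\|+\|x_{k,i-1}-T_ix_{k,i-1}\|.$$

For (3), put $\varepsilon'=\min\{1,\varepsilon/(2d)\}$ and $2\eta=\min\{\varepsilon',2\delta_E(\varepsilon')\}$. If $k$ is large and $\omega_k>\varepsilon$, two of the vectors $u_n$ in sweep $k$ are at least $\varepsilon'$ apart. By (3.1), their functionals are at least $2\delta_E(\varepsilon')$ apart. So for either sequence, $\{u_n\}$ or $\{f_n\}$, the lengths $t_1,\dots,t_k$ of the increments in that sweep sum to at least $2\eta$. Those with $t_i\ge\eta/k$ sum to at least $\eta$. For the corresponding modulus $\delta$, Lemma 2.1 gives $\sum_i\delta(t_i)\ge k\delta(\eta/k)$. Thus (3) follows from (3.2). ∎

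**Theorem 3.2.** *Let $E$ be uniformly convex and satisfy Opial's condition, and let $\{x_n\}$ be an orbit. Then $x_{k,0}\rightharpoonup p$ for some $p\in F$.*

1. *If $\Delta(t)\ge ct^2$ for some $c>0$, then $\bar x_n\rightharpoonup p$. Moreover, along a set of density one, $x_n\rightharpoonup p$ and $\|x_n-T_ix_n\|\to0$ for every $i$.*
2. *If $\int_0^1\Delta(t)t^{-3}\,dt=\infty$, then a subsequence of $\{\bar x_n\}$ converges weakly to $p$.*

*Proof.* By Lemmas 2.2 and 3.1(2), every weak subsequential limit of the bounded sequence $\{x_{k,0}\}$ lies in $F$. Opial's condition and Lemma 3.1(1) show that there is only one such limit, say $p$. Since $E$ is reflexive, $x_{k,0}\rightharpoonup p$.

If $x_l=x_{k,i}$ with $0\le i<k$, put $x_l'=x_{k,0}$. Then $x_l'\rightharpoonup p$, and for $n=M(M+1)/2$,
$$\frac1n\sum_{l\le n}\|x_l-x_l'\|\le\frac2{M+1}\sum_{k\le M}\omega_k. \tag{3.3}$$
Let $B_\varepsilon=\{k:\omega_k>\varepsilon\}$.

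In case (1), Lemma 3.1(3) gives $\sum_{k\in B_\varepsilon}1/k<\infty$, so each $B_\varepsilon$ has density zero. Hence the right side of (3.3) tends to zero. Consecutive triangular numbers have ratio tending to one, so the left side tends to zero through all $n$. Lemmas 2.3 and 3.1(2) give the conclusions.

In case (2), the numbers $w_k=k\Delta(\eta/k)$ are nonincreasing by Lemma 2.1. Their sum diverges, because
$$\int_1^\infty s\Delta(\eta/s)\,ds=\eta^2\int_0^\eta\Delta(t)t^{-3}\,dt=\infty.$$
If $B_\varepsilon$ had positive lower density, its $j$-th element would be at most $Cj$ for some integer $C$. Then $\sum_{k\in B_\varepsilon}w_k\ge\sum_jw_{Cj}=\infty$, contrary to Lemma 3.1(3). So every $B_\varepsilon$ has lower density zero, and the right side of (3.3) has lower limit zero. ∎

The next bound requires neither Opial's condition nor an estimate on the moduli.

**Theorem 3.3.** *Let $\{x_n\}$ be an orbit in a uniformly convex space, with $\alpha_n$ constant, and let $\hat x_1,\dots,\hat x_m\in E\setminus F$. For some $\rho>0$, the set*
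$$\{n:\ \min_j\|x_n-\hat x_j\|\le\rho\} \tag{3.4}$$
*has upper density at most $m/(m+1)$.*

*Proof.* By Lemma 3.1(2), no $\hat x_j$ is a norm cluster point of $\{x_{k,k}\}$. Choose $\rho>0$ and $k_0$ so that $\|x_{k,k}-\hat x_j\|>4\rho$ for all $j$ and all $k\ge k_0$, and so that the $\zeta_n$ from sweep $k_0$ onward sum to less than $\rho$.

Define a graph on the integers $\ge k_0$ by joining $i<k$ when $\|x_{k,i}-\hat x_j\|\le\rho$ for some $j$. Colour the edge with one such $j$. Suppose that $i<k<l$ and that the edges $ik$ and $il$ have the same colour. Sweeps $k$ and $l$ apply the same averaged mappings in positions $i+1,\dots,k$, apart from the hybrid terms. Hence
$$\|x_{k,k}-x_{l,k}\|\le\|x_{k,i}-x_{l,i}\|+\rho\le3\rho,$$
so $kl$ is not an edge.

Consequently, the edges leaving the least vertex of a complete subgraph have distinct colours, and such a subgraph has at most $m+1$ vertices. By Lemma 2.4, the first $M$ sweeps contain at most $\frac m{m+1}\cdot\frac{M^2}2+O(M)$ elements of (3.4). ∎

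We turn to the examples. Fix a gauge $\kappa$ and put $\kappa_N=\kappa(N^{-1/2})$. Hilbert norms are denoted by $|\cdot|$, and $P_Y$ is the orthogonal projection onto $Y$.

Let $U$ be a separable real Hilbert space. A *route* is a triple $(g,h,N)$, where $g,h\in U$ are unit vectors with $\langle g,h\rangle\le0$ and $N\ge3$ is an integer. Suppose that a countable family of routes is given, in which each value of $N$ occurs finitely often. Let $Z$ be a Hilbert space with one orthonormal basis vector for each route, and put $H=U\oplus Z$.

For a route $(g,h,N)$ with basis vector $z$, set
$$W=\operatorname{span}\{g,h\}\oplus Z,\qquad\varphi=\frac\pi{2N},\qquad\tau=\tan\frac\varphi2\le\frac1N,\qquad\theta=1-\kappa_N.$$
We will flatten the sphere along the quarter circles from $g$ to $z$ and from $z$ to $h$. The *axes* of the route are the vectors
$$v=\cos\big((j+\tfrac12)\varphi\big)\,u+\sin\big((j+\tfrac12)\varphi\big)\,z,\qquad u\in\{g,h\},\quad1\le j\le N-2.$$
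For an axis $v$ and $x\in H$, write $\beta=\tau\langle x,v\rangle$ and $b=P_Wx-\langle x,v\rangle v$, and define
$$\phi_v(x)=\frac{\theta^2}{\kappa_N}\max_{\theta\le\gamma\le1}(1-\gamma)\Big(\beta^2-\frac{|b|^2}\gamma\Big). \tag{3.5}$$
Evaluating the maximum gives
$$\phi_v(x)=\begin{cases}
\theta^2\beta^2-\theta|b|^2,&|b|\le\theta|\beta|,\\
\theta^2\kappa_N^{-1}(|\beta|-|b|)^2,&\theta|\beta|\le|b|\le|\beta|,\\
0,&|b|\ge|\beta|.
\end{cases} \tag{3.6}$$
Finally, taking the supremum over the axes of all routes, put
$$\|x\|^2=|x|^2+\sup_v\phi_v(x). \tag{3.7}$$

**Lemma 3.4.** *Formula (3.7) defines a norm, and $E=(H,\|\cdot\|)$ has the following properties.*

1. *$|x|^2\le\|x\|^2\le(1+N_{\min}^{-2})|x|^2$, where $N_{\min}$ is the least $N$ that occurs. On $U$ the two norms agree.*
2. *$\min\{\delta_E(t),\delta_{E^*}(t)\}\ge ct^2\kappa(t)$ on $(0,2]$, for some $c>0$.*
3. *$E$ satisfies Opial's condition.*

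*Proof.* Call $\{\phi_v>0\}=\{|b|<|\beta|\}$ the *cap* of $v$. It consists of those $x$ for which $P_Wx$ is nonzero and makes an angle less than $\varphi/2$ with the line $\mathbb Rv$. We first show that the caps are pairwise disjoint.

Axes on the same quarter circle span lines at angles at least $\varphi$. If $x$ lies on one quarter circle of a route and $v$ is an axis on the other, then
$$|\langle x,v\rangle|\le\cos(3\varphi/2). \tag{3.8}$$
Indeed, the contributions of $U$ and $Z$ to this inner product have opposite signs, and both components of $v$ have length at most $\cos(3\varphi/2)$. Thus the caps of one route are disjoint.

Next, $\langle v,z\rangle\ge\sin(3\varphi/2)\ge2\tau$, since $\varphi\le\pi/6$. If $x$ is in the cap of $v$ and $z'$ is the basis vector of another route, then
$$|\langle x,z\rangle|\ge2|\beta|-|b|>|b|\ge|\langle x,z'\rangle|. \tag{3.9}$$
So caps of different routes are disjoint, and no cap meets $U$. In particular, the supremum in (3.7) is also a sum.

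(1) By (3.5), $\|\cdot\|^2$ is a supremum of quadratic forms $Q$, each satisfying
$$\kappa_N|x|^2\le Q(x)\le(1+N^{-2})|x|^2 \tag{3.10}$$
for the corresponding $N$. Hence $\|\cdot\|$ is a norm and (1) holds.

(2) By monotonicity of the moduli, it suffices to treat $t\le1/12$. For such $t$,
$$N<12/t\quad\Longrightarrow\quad\kappa_N\ge\kappa(t). \tag{3.11}$$
Let $\|x\|,\|y\|\le1$ and $\|x-y\|\ge t$, and put $w=(x+y)/2$. Then $|x-y|/2\ge t/3$. We use (3.10) and the parallelogram law. If $N\ge6/t$, then
$$Q(w)\le(1+t^2/36)(1-t^2/9)\le1-t^2/12.$$
Otherwise $Q(w)\le1-\kappa_Nt^2/9\le1-\kappa(t)t^2/9$. It follows that $\delta_E(t)\ge t^2\kappa(t)/24$.

For the dual estimate, note that the gradients of the three expressions in (3.6) agree on their common boundaries. Their norms are at most $3|\beta|$. Away from $(\beta,b)=0$, the Hessians have norm at most $6/\kappa_N$ on the respective regions; in the middle region this uses $(|\beta|-|b|)/|b|\le\kappa_N/\theta\le1$. The map $x\mapsto(\beta,b)$ is a Hilbert space contraction. Hence $\phi_v$ is continuously differentiable, its gradient vanishes off its cap, and
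$$|\nabla\phi_v(x)|\le\frac{3|x|}N,\qquad|\nabla\phi_v(x)-\nabla\phi_v(y)|\le\frac6{\kappa_N}|x-y|.$$

Write $\|x\|^2=|x|^2+\Phi_1(x)+\Phi_2(x)$, where $\Phi_1$ collects the finitely many axes with $N<12/t$. By disjointness and (3.11), $\nabla\Phi_1$ is $12/\kappa(t)$-Lipschitzian. The function $\Phi_2$ is the supremum of the remaining $\phi_v$, so it is $t/2$-Lipschitzian on $\{|x|\le2\}$. Using $\|w\|\le(1+\|w\|^2)/2$, we obtain, for $\|x\|=\|y\|=1$ and $0<s\le1$,
$$\|x+sy\|+\|x-sy\|\le2+\frac{7s^2}{\kappa(t)}+\frac{st}2.$$
Let $f,f'$ lie in the unit ball of $E^*$ with $\|f-f'\|\ge t$. The identity
$$(f+f')(x)+s(f-f')(y)=f(x+sy)+f'(x-sy)$$
now gives $\|f+f'\|\le2+7s^2/\kappa(t)-st/2$. Taking $s=t\kappa(t)/28$ yields $\delta_{E^*}(t)\ge t^2\kappa(t)/224$.

(3) Let $x_n\rightharpoonup0$. We have $\phi_v(x_n)\le N^{-2}\langle x_n,v\rangle^2$, and each $N$ has finitely many axes. Hence $\sup_v\phi_v(x_n)\to0$. Therefore
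$$\limsup\|x_n+y\|^2\ge\limsup|x_n|^2+|y|^2=\limsup\|x_n\|^2+|y|^2,$$
which proves Opial's condition. ∎

A *string* is a finite list of contractions $T$ of $E$. It acts by applying the mappings $(I+T)/2$ in order. These are contractions too, so errors made at successive steps accumulate at most additively.

**Lemma 3.5.** *For each route $(g,h,N)$ there is a string of length at most $12N^2$ that carries $g$ to within*
$$C(\kappa_NN^{-2}+N^{-3})$$
*of $h$, where $C$ is an absolute constant. Each member $T$ fixes $W^\perp$ pointwise and satisfies $(T-I)H\subset W$. There is also such a string from $h$ to $g$.*

*Proof.* Define a norm on $W$ by $\nu(w)^2=|w|^2+\max_v\phi_v(w)$, using only the axes of this route. Then
$$\|x\|^2\ge\nu(P_Wx)^2+|x-P_Wx|^2, \tag{3.12}$$
and by (3.9) equality holds if $P_Zx\in\mathbb Rz$.

Let $\Gamma$ be the path from $g$ through $z$ to $h$ obtained by normalizing the two quarter circles in $\|\cdot\|$. For $\xi,\xi'\in\Gamma$, choose a functional $f$ of norm one on $(W,\nu)$ with $f(\xi)=1$, and put
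$$T_{\xi,\xi'}x=x-P_Wx+f(P_Wx)\xi'.$$
By (3.12) and its equality case,
$$\|T_{\xi,\xi'}x\|^2=f(P_Wx)^2+|x-P_Wx|^2\le\|x\|^2.$$
So $T_{\xi,\xi'}$ is a contraction taking $\xi$ to $\xi'$. It fixes $W^\perp$, and $T_{\xi,\xi'}-I$ has range in $W$.

Divide each quarter circle into $N$ sectors of angle $\varphi$. By (3.8) and (3.9), the norm is Euclidean on the first and last sectors, while on each other sector $\|x\|^2=|x|^2+\phi_v(x)$ with $v$ its axis. By (3.6), each of the latter splits into three parts, on each of which $\|\cdot\|^2$ agrees with a quadratic form $Q\ge\kappa_N|\cdot|^2$ on the plane. In orthonormal coordinates $(s,t)$ along and across $v$:

- The central part has $Q=(1+\theta^2\tau^2)s^2+\kappa_Nt^2$. Here $\det Q\le2\kappa_N$, and the Euclidean angle is at most $2\tau$.
- The two outer parts have $Q=s^2+t^2+\theta^2\kappa_N^{-1}(\tau s\mp t)^2$. Here $\det Q\le3/\kappa_N$, and each Euclidean angle is at most $\kappa_N\tau$.

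The angle of a part, measured in the inner product of $Q$, is
$$\Omega=\int\frac{\sqrt{\det Q}}{Q(\cos\psi,\sin\psi)}\,d\psi,$$
where the integral runs over its Euclidean directions. The denominator is at least one there, so $\Omega^2\le8\kappa_N/N^2$. Thus $\Gamma$ consists of $6(N-2)$ arcs satisfying this bound and four Euclidean arcs with $\Omega\le2/N$.

Parametrize one of these arcs by its $Q$-angle as $\xi(t)$, $0\le t\le\Omega$. Let $\psi_1,\dots,\psi_{2N}$ consist of $N-1$ copies of $\Omega/N$, followed by $2^{-1}\Omega/N,\dots,2^{-N-1}\Omega/N$. Put $t_0=0$ and $t_l=\psi_1+\dots+\psi_l$, so that $t_{l-1}+2\psi_l\le\Omega$. At step $l$, use the contraction above that takes $\xi(t_{l-1})$ to $\xi(t_{l-1}+2\psi_l)$. Since
$$\tfrac12\big(\xi(t_{l-1})+\xi(t_{l-1}+2\psi_l)\big)=\cos\psi_l\;\xi(t_l),$$
these $2N$ steps carry $\xi(0)$ to $\big(\prod_l\cos\psi_l\big)\xi(t_{2N})$.

We have $1-\prod_l\cos\psi_l\le\Omega^2/N$ and $\Omega-t_{2N}\le2^{-N}\Omega$. On a non-Euclidean arc, $Q\ge\kappa_N|\cdot|^2$ and $\Omega\le\sqrt{\kappa_N}$. Hence $\|\xi(t_{2N})-\xi(\Omega)\|\le C2^{-N}$ on every arc. Concatenating the strings gives a total error of at most
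$$48\kappa_NN^{-2}+16N^{-3}+CN2^{-N},$$
as required. The reverse path is treated in the same way. ∎

The difficulty in using these strings is that the triangular order tests every unfinished string and repeats every old one forever. The next lemma deals with both problems. Each string is added while the sweeps start near a vector that it fixes, and the starting point later moves to vectors on which the string again acts trivially.

Fix $m\ge1$ and an orthogonal decomposition $U=U_0\oplus U_1$. Suppose that we have:

- unit vectors $y_r\in U_0$ $(r\ge0)$ with $|\langle y_{r-1},y_r\rangle|\le1/2$;
- integers $N_r\ge3$ and $L_r\ge N_r^2$ $(r\ge1)$, with $N_r\to\infty$;
- for each $r\ge1$, a list $\mathcal R_r$ of at most $m$ pairs $(g,h)$ of unit vectors such that
$$g\in U_0,\qquad g\perp y_r,\qquad h\in\mathbb Rg+U_1,\qquad\langle g,h\rangle\le0,$$
where different pairs in the same list span orthogonal subspaces.

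Let $V_r$ be the span of $y_0,\dots,y_r$ and of the first entries $g$ in $\mathcal R_1,\dots,\mathcal R_r$. Assume that $\bigcup V_r$ is dense in $U_0$. Assume also that for each $r\ge1$ there is $\sigma(r)>r$ with $y_s\perp V_r$ for all $s\ge\sigma(r)$. Put
$$O_ry=y+\sum_{(g,h)\in\mathcal R_r}\langle y,g\rangle(h-g),\qquad\varepsilon_r=N_r^{-3}+(\#\mathcal R_r)\,\kappa_{N_r}N_r^{-2}.$$
Let $E$ be the space of Lemma 3.4 for the routes $(g,h,N_r)$, where $(g,h)\in\mathcal R_r$ and $r\ge1$.

**Lemma 3.6.** *Suppose that*
$$\sum_{r\ge1}(L_1+\dots+L_{\sigma(r)})\,\varepsilon_r \tag{3.13}$$
*is smaller than a suitable positive constant depending only on $m$. Then there are contractions $T_i$ of $E$ with $F=\{0\}$, and a number $c\ge3/4$, with the following properties.*

1. *The indices $i$ form consecutive groups. Group $r$ has $L_r$ indices called idle and at most $(24m+3)N_r^2$ others.*
2. *For the orbit with $x_1=y_0$, $\alpha_n=1/2$ and $A=0$,*
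$$\|x_{k,i}-c\,O_ry_s\|\to0\qquad(s\to\infty),$$
*uniformly over idle $k$ in group $s$ and idle $i\le k$ in any group $r\le s$.*

*Proof.* In this proof $C$ depends only on $m$. Put
$$Y_s=\{y\in U_0:\ y\perp V_r\text{ whenever }\sigma(r)\le s\},\qquad\eta_s=\sum_{r:\ r\le s\le\sigma(r)}\varepsilon_r.$$
The spaces $Y_s$ decrease, $y_s\in Y_s$, and $\bigcap Y_s=\{0\}$. Also, $\sum_sL_s\eta_s$ is at most (3.13).

*Construction.* Suppose that groups $1,\dots,s-1$ have been defined and end at index $k_{s-1}$, where $k_0=0$. They determine the point $x_{k_{s-1}+1,0}$. Set
$$u_s=P_{Y_{s-1}}x_{k_{s-1}+1,0},\qquad c_s=|u_s|,\qquad D=N_s^2.$$
We will check inductively that $\Sigma_s=\operatorname{span}\{u_s,y_s\}$ is a plane. This holds for $s=1$, because $u_1=y_0$. Let $R_s$ be a rotation of $\Sigma_s$ through an angle $\vartheta_s\le\pi/D$ such that $R_s^Du_s=c_sy_s$. Extend it by the identity on $U\ominus\Sigma_s$. Group $s$ consists of the following parts, in order:

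- (a) $R_s^2P_U$, then $D-1$ identities, then $R_s^{-2}P_U$;
- (b) the strings of Lemma 3.5 from $g$ to $h$, for $(g,h)\in\mathcal R_s$;
- (c) $L_s$ identities, whose indices are the idle ones;
- (d) the strings from $h$ to $g$, for $(g,h)\in\mathcal R_s$;
- (e) $D$ copies of $P_{Y_s}$.

All these operators are contractions, by Lemmas 3.4(1) and 3.5. Assertion (1) holds, and the parts (e) force $F=\{0\}$.

Inductively, every $T$ in an earlier group satisfies $(T-I)H\subset V_{s-1}\oplus U_1\oplus Z$. This space also contains $y_0$ and $Y_{s-1}^\perp$. Hence $u_s\in V_{s-1}$, and
$$\Sigma_s\subset V_s\cap Y_{s-1}. \tag{3.14}$$
This gives the corresponding range inclusion for group $s$. For $s\ge2$, sweep $k_{s-1}$ ends with part (e) of group $s-1$, so
$$\|x_{k_{s-1}+1,0}-u_s\|\le2\cdot2^{-N_{s-1}^2}\le C\eta_s. \tag{3.15}$$
For $s=1$ the left side is zero.

*The effect of an old group.* Let $r<s$ and $w\in\Sigma_s$ with $|w|\le1$. Regard the parts of group $r$ as strings.

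Part (a) sends $w$ to $w-\sin^2\vartheta_r\,P_{\Sigma_r}w$, which is within $C\varepsilon_r$ of $w$. The vector $w-\sum_{\mathcal R_r}\langle w,g\rangle g$ is orthogonal to all entries of $\mathcal R_r$, so it is fixed by every string in (b) and (d). Each of these strings also fixes the entries of the other pairs. Therefore (b) carries $w$ to within $C\varepsilon_r$ of $O_rw$, and (d) carries $O_rw$ to within $C\varepsilon_r$ of $w$. Part (e) fixes $w$, since $w\in Y_{s-1}\subset Y_r$.

If $\sigma(r)<s$, then $w\perp V_r$ by (3.14), and every operator in group $r$ fixes $w$ exactly. Consequently, the errors made at $w$ by all the old groups sum to at most $C\eta_s$.

*The new sweeps.* For $k_{s-1}<k\le k_s+1$, put
$$w_k=R_s^{\min\{k-k_{s-1}-1,\,D\}}u_s\in\Sigma_s.$$
In the first $D$ new sweeps, the only operator of group $s$ that is present, apart from identities, is $R_s^2P_U$. Its average with $I$ equals $\cos\vartheta_s\,R_s$ on $\Sigma_s$. In the remaining sweeps up to $k_s$, we have $w_k=c_sy_s$, part (a) is complete, and every operator in (b)–(e) fixes $y_s$. In both cases sweep $k$ carries $w_k$ to within $C\eta_s$ of $w_{k+1}$.

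There are at most $CL_s$ new sweeps. Together with (3.15), this gives
$$\|x_{k,0}-w_k\|\le CL_s\eta_s\qquad(k_{s-1}<k\le k_s+1). \tag{3.16}$$
Applying $P_{Y_s}$ at $k=k_s+1$, we get $|u_{s+1}-c_sy_s|\le CL_s\eta_s$.

Require (3.13) to be so small that these bounds sum to at most $1/4$. Since $c_1=1$, we have $c_s,c_{s+1}\ge3/4$. The distance from $c_sy_s$ to $\mathbb Ry_{s+1}$ is at least $3\sqrt3/8>1/4$. Thus $\Sigma_{s+1}$ is a plane, and the induction continues. Moreover, $c_s$ converges to some $c\ge3/4$.

If $k$ is idle in group $s$, then $w_k=c_sy_s$. Note that $O_sy_s=y_s$. Stopping the sweep at an idle index $i$ of group $r\le s$, we obtain from (3.16) and the preceding estimates
$$\|x_{k,i}-c_sO_ry_s\|\le CL_s\eta_s\to0.$$
As $O_ry_s$ is a unit vector, (2) follows. ∎

For $\varepsilon>0$, a *$(\kappa,\varepsilon)$-system* will mean the following data:

- a space $E=(\ell^2,\|\cdot\|)$ satisfying Opial's condition, with $|x|\le\|x\|\le(1+\varepsilon)|x|$, such that both $\delta_E(t)$ and $\delta_{E^*}(t)$ are bounded below by a positive multiple of $t^2\kappa(t)$;
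- linear contractions $T_i$ of $E$ with $F=\{0\}$;
- an orbit of (1.1) with $K=E$, $\alpha_n=1/2$ and $A=0$.

Such a space is both uniformly convex and uniformly smooth.

**Theorem 3.7.** *Let $\kappa$ be a gauge with $\int_0^1\kappa(t)\,dt/t<\infty$, and let $\varepsilon>0$. There are a $(\kappa,\varepsilon)$-system and a point $\hat x\notin F$ such that*
$$\|\bar x_n-\hat x\|\to0.$$
*Moreover, along a set of density one, $x_n\rightharpoonup\hat x$ and $\|x_n-T_ix_n\|$ stays bounded away from zero for some fixed $i$.*

*Proof.* The numbers $a_j=\kappa(2^{-j/4})+2^{-j/2}$ are summable. Choose integers $J_1<J_2<\cdots$ with $J_l\ge4l$ and $\sum_{j\ge J_l}a_j\le512^{-l}$, and put $\ell_j=l$ for $J_l\le j<J_{l+1}$. Then
$$\ell_j\le j/4,\qquad\ell_{j+1}-\ell_j\in\{0,1\},\qquad\ell_j\to\infty,\qquad\sum_j256^{\ell_j}a_j<\infty.$$
Arrange the groups in consecutive levels $j\ge j_0$, where $j_0$ will be large. Level $j$ contains $4^{\ell_j}$ groups, each with
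$$L_r=4^{j-\ell_j},\qquad N_r=2^{j-2\ell_j}\ge2^{j/2}.$$
Take an orthonormal family consisting of $e$, $y_0$, $b_j$ $(j\ge j_0)$ and $w_r$ $(r\ge1)$. Put
$$v_j=\ell_j^{-1/2}(b_j+\dots+b_{j+\ell_j-1}),$$
so that $|v_{j+1}-v_j|\to0$. For a group $r$ of level $j$, define
$$y_r=\frac{v_j+\sqrt2\,w_r}{\sqrt3},\qquad g_r=\frac{\sqrt2\,v_j-w_r}{\sqrt3},\qquad h_r=-\frac12g_r+\frac{\sqrt3}2e.$$
Let $\mathcal R_r=\{(g_r,h_r)\}$, let $U_1=\mathbb Re$, and let $U_0$ be the closed span of all $y_r$ and $g_r$. Let $\sigma(r)$ be the first group of level $j+\ell_j$. The conditions preceding Lemma 3.6 then hold.

Level $j$ contributes at most
$$4^{\ell_j}\cdot2\cdot4^{j+\ell_j}\cdot a_j4^{2\ell_j-j}=2\cdot256^{\ell_j}a_j$$
to (3.13). For large $j_0$, Lemmas 3.4 and 3.6 therefore give a $(\kappa,\varepsilon)$-system. Put $\hat x=ce/\sqrt6\ne0$.

Suppose that $r<s$ and that their levels tend to infinity with bounded difference. Then $\langle y_s,g_r\rangle\to\sqrt2/3$, and
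$$O_ry_s=y_s-\frac{g_r}{\sqrt2}+\frac e{\sqrt6}+o(1)=\frac{e+w_r+2w_s}{\sqrt6}+o(1). \tag{3.17}$$

Consider the pairs $1\le i\le k\le M$, and let $J$ be the level containing the index $M$. Level $j$ has $4^j$ idle indices and $o(4^j)$ others. Thus $M$ is comparable to $4^J$, and every group of level at most $J$ has $o(M)$ indices, uniformly. It follows that only $o(M^2)$ pairs have a non-idle entry or have both entries in one group. For fixed $d$, at most $C4^{-d}M^2$ pairs have $i$ in a level below $J-d$. Lemma 3.6(2) and (3.17) apply uniformly to all remaining pairs.

Write $r(i)$ for the group containing $i$. Letting $M\to\infty$ and then $d\to\infty$, we obtain
$$\frac2{M(M+1)}\sum_{1\le i\le k\le M}\Big\|x_{k,i}-\hat x-\frac c{\sqrt6}\big(w_{r(i)}+2w_{r(k)}\big)\Big\|\to0. \tag{3.18}$$
The average of $w_{r(i)}$ over these pairs is a convex combination of orthonormal vectors whose largest coefficient tends to zero. Hence it tends to zero in norm. By the Cauchy–Schwarz and Bessel inequalities, so does the average of $|\langle w_{r(i)},y\rangle|$ for each $y\in H$. The same holds for $w_{r(k)}$. An incomplete last sweep has a negligible effect on the means, so (3.18) gives
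$$\|\bar x_n-\hat x\|\to0,\qquad\frac1n\sum_{l\le n}|\langle x_l-\hat x,y\rangle|\to0\quad(y\in H).$$

Let $\{f_j\}$ be an orthonormal basis of $H$. Lemma 2.3, applied to $\sum_j2^{-j}|\langle x_n-\hat x,f_j\rangle|$, shows that $x_n\rightharpoonup\hat x$ along a set of density one. Finally, choose $i$ with $T_i=P_{Y_1}$. Along that set,
$$\|x_n-T_ix_n\|\ge|\langle x_n,e\rangle|\to c/\sqrt6>0.$$
Deleting finitely many elements of the set gives the last assertion. ∎

The second example shows that Theorems 3.2(1) and 3.3 are both sharp.

**Theorem 3.8.** *Let $\kappa$ be a gauge with $\kappa(0+)=0$, let $\varepsilon>0$, and let $m\ge1$. There are a $(\kappa,\varepsilon)$-system and points $\hat x_1,\dots,\hat x_m\notin F$ such that $\{\bar x_n\}$ does not converge weakly and, for every $\rho>0$, the set (3.4) has upper density at least $m/(m+1)$.*

*Proof.* Replacing $\kappa(t)$ by $\max\{\kappa(t),1/\log(20/t)\}$, we may assume that $\int_0^1\kappa(t)\,dt/t=\infty$. Choose positive integers $j_2<j_3<\cdots$, no two consecutive, such that
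$$\sum_{l\ge2}l^2\big(\kappa(2^{-j_l/2})+2^{-j_l}\big)<\infty.$$
Put $\Lambda_{j_l}=l$, and $\Lambda_j=2$ for all other $j$. Let $B_1\ge3$ be an integer and put $B_{j+1}=\Lambda_jB_j$, so that $B_j\ge2^j$. Level $j\ge1$ now consists of $m+1$ groups, each with $N_r=B_j$ and $L_r=B_{j+1}^2$.

Let $\{y_r\}$ be an orthonormal basis of $U_0$, and let $e_1,\dots,e_m$ be one of $U_1$. The lists $\mathcal R_r$ are empty except at the levels $j_l$. If $r_0<\dots<r_m$ are the groups of such a level, put
$$\mathcal R_{r_u}=\{(y_{r_v},e_v):\ u<v\le m\},\qquad0\le u\le m.$$
For every group $r$, let $\sigma(r)$ be the first group of the next level. The conditions preceding Lemma 3.6 hold, and (3.13) is at most
$$C\sum_j\frac{\Lambda_j^2\Lambda_{j+1}^2}{B_j}+C\sum_ll^2\kappa\big(B_{j_l}^{-1/2}\big),$$
with $C$ depending only on $m$. By dominated convergence this tends to zero as $B_1\to\infty$. For large $B_1$ we therefore obtain a $(\kappa,\varepsilon)$-system. Put $\hat x_v=ce_v$.

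Let $M$ be the last index of level $j_l$, and put $L=l^2B_{j_l}^2$. The earlier levels and the non-idle indices of this level together contain $O(B_{j_l}^2)=o(L)$ indices as $l\to\infty$. Hence $M=(m+1+o(1))L$.

Let $i\le k$ be idle indices in groups $r_u$ and $r_v$ of this level. By Lemma 3.6,
$$x_{k,i}=\begin{cases}\hat x_v+o(1),&u<v,\\ cy_{r_v}+o(1),&u=v.\end{cases}$$
The first case accounts for $\binom{m+1}2L^2$ pairs, which is a proportion $m/(m+1)+o(1)$ of all pairs $1\le i\le k\le M$. This proves the density assertion.

It also shows that $\langle\bar x_n,e_1+\dots+e_m\rangle\to cm/(m+1)>0$ along the corresponding times $n=M(M+1)/2$. By Theorem 3.2(2), another subsequence of $\{\bar x_n\}$ converges weakly to $0$. Hence the means do not converge weakly. ∎

**Remark 3.9.** Theorem 3.7 refutes both parts of Assertion 1.1. The strong convergence theorem [1, Theorem 3.2] remains valid. Its additional hypothesis and Lemma 3.1(2) give $d(x_{k,0},F)\to0$. Since $d(x_{n+1},F)\le d(x_n,F)+\zeta_n$, it follows that $d(x_n,F)\to0$, and the rest of that proof applies.

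Our sharpness statements concern classes of spaces. They do not say that every space with small moduli carries a bad orbit. In finite dimensions, for instance, Lemma 3.1(1) and (2) imply that every orbit converges to a point of $F$.

**Example 3.10.** Let $1<p<\infty$. The space $\ell^p$ satisfies Opial's condition, and either it or its dual has modulus of convexity of power type 2 [12, Section 1.e]. So in $\ell^p$ the means of every orbit converge weakly to a common fixed point.

In contrast, for $q>2$ the gauge $\kappa(t)=\frac12(t/2)^{q-2}$ in Theorem 3.7 gives a space with both moduli of power type $q$ in which the means converge in norm to a wrong point.

On the finer scale $\kappa(t)=\frac12(\log(20/t))^{-\gamma}$ with $\gamma\ge0$, weak convergence of the means is guaranteed throughout the corresponding class of Opial spaces exactly when $\gamma=0$. Convergence of the means to a wrong point occurs in that class exactly when $\gamma>1$.
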